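# Exponential Lower Bounds for Optimistic Policy Iteration on Acyclic MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the version of optimistic policy iteration (OPI) that updates every state on a simulated trajectory. Lubars, Winnicki, Livesay and Srikant proved that it converges on acyclic MDPs. We show that it can need exponentially many iterations under both of their step size rules, even with uniform starting states and step sizes tuned over a class containing the usual schedules. For deterministic step sizes, depth $H$ and discount factor $\alpha\in(1/2,1]$, the worst-case number of iterations needed for an $\varepsilon$-optimal policy is $(2\alpha)^{2H}/\varepsilon^2$ up to polynomial factors. If only the first state of each trajectory is updated, polynomially many iterations suffice.

## 1 Introduction

In Monte Carlo OPI, one simulates a trajectory under the current greedy policy and moves the value estimates a small step toward the observed costs. Tsitsiklis [2] proved convergence when the initial state is uniform and only its estimate is updated. This discards the costs observed from all later states. Lubars et al. [1] proved that all of these costs can be used, provided that every policy induces the same transition graph and the transient part of this graph is acyclic.

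The theorem in [1] gives no rate. Its authors expect trajectory updates to be faster than initial-state updates, and their experiments support this, as do those of Wang et al. [4]. One would therefore hope to strengthen the theorem to a polynomial bound, at least for well-chosen step sizes. In this paper, we show that this fails. Every additional sample is unbiased, yet using these samples can turn a polynomial algorithm into an exponential one.

### 1.1 Main Contributions and Related Work

We prove three things about the algorithm of [1], under the assumptions of [1].

1. With deterministic step sizes, it needs $(2\alpha)^{2H}/\varepsilon^2$ iterations on some MDPs of polynomial size (Theorem 1). A matching upper bound holds, and it is polynomial for $\alpha\le1/2$ (Theorem 3).
2. With step sizes based on visit counts and a fixed $\alpha$ close to 1, it needs $e^{\Omega(H)}$ iterations to settle at constant accuracy (Theorem 2).
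3. With initial-state updates, both step size rules admit a polynomial bound (Theorem 4).

Earlier negative results concern convergence in the limit. Unequal update frequencies can make OPI fail: see Bertsekas and Tsitsiklis [3, Example 5.12], Chen [6], and, for action values, Oliviers and Vinnicombe [7]. We take from these examples the idea that estimates moving at different speeds can mislead the greedy step. Our MDPs are acyclic, so convergence is guaranteed, and the difference in speeds serves to amplify noise.

The closest observation is that of Oliviers and Vinnicombe [8], who illustrate on a small example that first-visit updates can take longer than initial-visit updates to settle. Chen, Ross and Youssef [9] give gap-dependent sample bounds for a modified algorithm that evaluates each policy accurately before changing it. Delattre and Fournier [5] prove convergence of first-visit Monte Carlo control for $\alpha<1/2$, without a rate. We know of no earlier superpolynomial lower bound for the algorithm of [1].

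For Q-learning, the step size $1/k$ is known to be exponentially slow, and polynomial or rescaled linear step sizes repair this [10, 11]. Our lower bounds cover these choices as well.

## 2 Definitions and Assumptions

An MDP has a finite set $S$ of transient states and a cost-free absorbing state $0$. Each state has finitely many actions. Action $u$ at state $i$ has a deterministic cost $c(i,u)\ge0$ and leads to $j$ with probability $P_{ij}(u)$. The discount factor is $\alpha\in(0,1]$. The *reachability graph* has an edge $(i,j)$ if $P_{ij}(u)>0$ for some $u$.

**Assumption 1.** The initial state of each trajectory is uniform on $S$.

**Assumption 2.** At each state, all actions have the same set of possible successors.

**Assumption 3.** The reachability graph on $S$ is acyclic. The discounted cost along any path, with any choice of actions, is at most 1.

The *depth* is the largest number of transient states on a path. We write $\mathcal M(n,H)$ for the MDPs that satisfy these assumptions, have at most $n$ transient states, and have depth at most $H$. They meet the structural hypotheses of [1, Theorem 1] when $\alpha<1$ and of [1, Theorem 2] when $\alpha=1$.

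## 3 Reinforcement Learning Preliminaries

For a policy $\mu$, let $c_\mu$ and $P_\mu$ be its cost vector and transition matrix on $S$. The Bellman operators are
$$\mathcal T_\mu J=c_\mu+\alpha P_\mu J,\qquad \mathcal TJ=\min_\mu\mathcal T_\mu J.$$
Their fixed points are the value function $J^\mu$ and the optimal value function $J^*$. A policy is *greedy* for $J$ if $\mathcal T_\mu J=\mathcal TJ$. We measure a policy by
$$\operatorname{loss}(\mu)=\max_{i\in S}\,\bigl(J^\mu(i)-J^*(i)\bigr).$$

## 4 The Algorithm

Start with $J_0=0$. At iteration $t$, choose a policy $\mu_t$ that is greedy for $J_t$. Ties at a state are broken by any fixed rule that depends only on the estimates at its successors. Simulate one trajectory under $\mu_t$. For each state $i$ on it, let the *return* $G_t(i)$ be the discounted cost from $i$ onward, and set
$$J_{t+1}(i)=(1-\gamma_t(i))J_t(i)+\gamma_t(i)G_t(i).\tag{1}$$
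Other estimates do not change. All estimates stay in $[0,1]$.

The two step size rules of [1] are $\gamma_t(i)=\beta(t)$ and $\gamma_t(i)=\beta(n_t(i))$, where $n_t(i)$ counts the earlier updates of $i$.

Let $q_t(i)$ be the conditional probability, given the past, that $i$ is updated at iteration $t$. Then (1) becomes
$$J_{t+1}(i)=(1-a_t(i))J_t(i)+a_t(i)J^{\mu_t}(i)+\xi_t(i),\qquad a_t(i)=\gamma_t(i)q_t(i),\tag{2}$$
where $\xi_t(i)$ is a martingale difference with $|\xi_t(i)|\le\gamma_t(i)$.

## 5 Main Result

Call $\beta:\{0,1,\dots\}\to(0,1]$ *regular* if $\beta(k)$ is nonincreasing and $(k+1)\beta(k)$ is nondecreasing. Examples are sample averaging $1/(k+1)$, the rescaled linear steps $\kappa/(k+\kappa)$ with $\kappa\ge1$, and all steps $c(k+k_0)^{-\omega}\le1$ with $0\le\omega\le1$ and $k_0\ge1$. In both theorems, $\beta$ may be tuned to all the other parameters.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Fix $\alpha\in(1/2,1]$, let $H$ be sufficiently large, let $0<\varepsilon\le1/100$, and let $n\ge(H+\log(1/\varepsilon))^C$. For every regular $\beta$ and every integer*
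$$1\le T\le(2\alpha)^{2H}/\varepsilon^2,$$
*there is an MDP in $\mathcal M(n,H)$ on which the rule $\gamma_t(i)=\beta(t)$ gives $\mathbb P(\operatorname{loss}(\mu_T)>\varepsilon)\ge1/2$.*

The second rule compensates for unequal visit frequencies, and it is the one used in the experiments of [1]. It requires a different construction.

**Theorem 2.** *There is $\alpha_0<1$ such that, for each $\alpha\in[\alpha_0,1)$, there are $c,C>0$ with the following property. Let $H$ be sufficiently large. Let $\beta$ be regular, with $\beta(k)\to0$ and $\beta(k)\ge1/(k+1)$ for $k\ge e^{cH}$. Then there is an MDP in $\mathcal M(CH^2,H)$ on which, with probability at least $1/2$, the rule $\gamma_t(i)=\beta(n_t(i))$ gives*
$$\operatorname{loss}(\mu_t)>1/200$$
*for at least $e^{cH}$ consecutive iterations, all later than iteration $e^{cH}$.*

Both constructions use at most two actions per state. We have not optimized the constants, which are large.

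## 6 Proof of the Main Result

Both proofs use the following mechanism. Suppose that a mistake of size $E$ begins to occur at some state. Consider two predecessors of this state, one updated often and one updated rarely. The first soon reports the extra cost $E$, while the second does not. A state that chooses between them will pay almost $\alpha E$ to reach the second, and will then suffer the discounted mistake $\alpha E$ anyway. Its loss is almost $2\alpha E$. Repeating this through the layers turns a small sampling error into a large loss.

We first dispose of Assumption 2.

**Lemma 1.** *It suffices to prove each theorem without Assumption 2, for every tie-breaking rule, with probability at least $0.6$, and with the relevant iterations bounded by a deterministic number $T'$.*

*Proof.* At each state, mix every transition law, with weight $\rho>0$, with the uniform law on that state's successors in the reachability graph. This gives Assumption 2 and leaves the graph unchanged.

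In the original MDP, only finitely many vectors $J_t$ can occur up to time $T'$. For small $\rho$, an action that is greedy at one of these vectors in the new MDP is also greedy in the original one. A policy whose loss strictly exceeds the stated threshold also keeps this property. With probability at least $1-\rho HT'$, the added component is never used, and the run coincides with a run of the original MDP under some tie-breaking rule. Take $\rho$ small enough. ∎

### 6.1 Step size $\gamma_t(i)=\beta(t)$

We need a standard concentration estimate.

**Lemma 2.** *Let $a_t\in[a,1]$ be random, with $a>0$, and let $\xi_t$ be martingale differences with $|\xi_t|\le b$. Define $Z_0=0$ and $Z_{t+1}=(1-a_t)Z_t+\xi_t$. With probability at least $1-\delta$,*
$$\max_{t\le D}|Z_t|\le12\,b\sqrt{\Lambda/a},\qquad\Lambda=\log\bigl(2(aD+1)/\delta\bigr).$$

*Proof.* Divide time into at most $aD+1$ blocks of length $\lceil1/a\rceil\le2/a$. By the maximal Azuma inequality, with probability at least $1-\delta$, all partial sums of $\xi$ from the start of a block to a point in it have absolute value at most $u=2b\sqrt{\Lambda/a}$.

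In $Z_t$, the weight of $\xi_s$ is $\prod_{s<s'<t}(1-a_{s'})$, which is nondecreasing in $s$. By summation by parts, each block contributes at most $2u$ times its largest weight. Going backward from $t$, these largest weights are at most $1,1,e^{-1},e^{-2},\dots$. Hence $|Z_t|\le6u$. ∎

For a recursion $x_{t+1}=(1-a_t)x_t+a_te_t+\xi_t$, we call $e_t$ the *target*, $Z_t$ the *noise part*, and $x_t-Z_t$ the *smooth part*. The smooth part obeys the same recursion without $\xi_t$.

#### 6.1.1 The amplifier

Put $N=2H+2\lceil\log(1/\varepsilon)\rceil$, so that $T\le e^N$. Let $\gamma=\beta(\lfloor T/2\rfloor)$. By regularity,
$$\gamma/2\le\beta(t)\le\gamma\qquad\text{for }\lfloor T/2\rfloor\le t<T.\tag{3}$$
In this subsection we assume $\gamma\ge1/T$. Set $\sigma=300\sqrt{\gamma\log N}$.

If $\sigma\le1/100$, define
$$E_1=3\alpha\sigma,\qquad E_{h+1}=\alpha(2-3/N)E_h,$$
and let $L$ be the first index with $E_L>\varepsilon$. For large $H$, the $E_h$ are increasing and at least $\sigma$. Since $(1-3/(2N))^H\ge1/4$, we have $E_{H-3}>\sqrt\gamma\,(2\alpha)^H\ge\varepsilon$. Thus $L\le H-3$.

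If $\sigma>1/100$, take $L=1$ and $E_1=2\varepsilon$. In both cases $\varepsilon<E_L\le0.03$.

The *amplifier* is the following MDP. Costs that are not mentioned are zero.

- A state $o$ has cost $1/2$ and leads to $0$. A state $z$ tosses a fair coin, moving to $o$ on heads and to $0$ on tails. Its value is $v=\alpha/4$.
- Each layer $h=1,\dots,L$ has $N^5$ *hubs* and $N^{11}$ *satellites*. They all have the same two actions, *free* and *costly*.
- In layer 1, the free action leads to $z$. The costly action has cost $\alpha v+E_1$ and leads to $0$.
- In layer $h+1$, the free action leads to a uniformly random hub of layer $h$. The costly action has cost $\alpha(1-3/N)E_h$ and leads to a uniformly random satellite of layer $h$.
- For each layer, $N^{11}$ *feeders* lead to a uniformly random hub of that layer. Another $4N^3-1$ feeders lead to $z$.
- Idle states, which lead to $0$, bring the number of transient states to $4N^{12}$.

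The depth is at most $L+3\le H$, and every path costs at most 1. The free actions are optimal, so $J^*=\alpha^hv$ in layer $h$. If all states in layers $1,\dots,h$ use the costly action, the loss in layer $h$ is exactly $E_h$.

**Lemma 3.** *There are an absolute integer constant $C_1$ and an integer $D\le N^{15}/\gamma$ with the following property. Run $D$ iterations on the amplifier, from any estimates in $[0,1]$ and with any deterministic step sizes in $[\gamma/2,\gamma]$. Then the final greedy policy has loss at least $E_L$ with probability at least $N^{-C_1}$.*

*Proof.* Let
$$D_0=\lceil8N^{13}/\gamma\rceil,\qquad W=\lceil100N^9/\gamma\rceil,\qquad D=(L+1)D_0+2W.$$
Call the last $2W$ iterations the *pulse*. Assume first that $\sigma\le1/100$.

We use a change of measure, as in [13]. Under a new law $\mathbb Q$, the first $V=\lceil400/\gamma\rceil$ coins tossed during the pulse have heads probability $1/2+16\sigma/\alpha$. This raises the mean return from $z$ by $8\sigma$. The relative entropy satisfies
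$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le4V(16\sigma/\alpha)^2=O(\log N).$$
By the data processing inequality, an event of $\mathbb Q$-probability at least $1/2$ has $\mathbb P$-probability at least $\frac14e^{-2\mathrm{KL}(\mathbb Q\|\mathbb P)}$. It therefore suffices to obtain the stated loss with $\mathbb Q$-probability at least $1/2$.

*The recursions.* Let $X=J(z)-v$. Let $A_h$ and $B_h$ be the averages of $J-J^*$ over the hubs and the satellites of layer $h$. The costly action is greedy
$$\text{in layer 1 if }X>3\sigma,\qquad\text{in layer }h+1\text{ if }A_h-B_h>(1-3/N)E_h.\tag{4}$$
The free action is chosen when the corresponding inequality is strictly reversed.

All hubs of a layer have the same visit probability, and so do all its satellites. A trajectory visits at most one state per layer. Averaging (2) therefore gives scalar recursions for $A_h$ and $B_h$. We index the recursion for $X$ by the visits to $z$. The parameters are:

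| Quantity | Range of $a_t$ | Bound $b$ on the noise increment |
|---|---|---|
| $X$ | $[\gamma/2,\ \gamma]$ | $\gamma$ |
| $A_h$ | $[\gamma/(8N^6),\ 1]$ | $2\gamma/N^5$ |
| $B_h$ | $[\gamma/(8N^{12}),\ \gamma/N^{11}]$ | $2\gamma/N^{11}$ |

Under $\mathbb Q$, the target of $X$ is $8\sigma$ for a biased coin and $0$ otherwise. The targets of $A_h$ and $B_h$ lie in $[0,3E_h]$.

For large $N$, the following all hold with $\mathbb Q$-probability at least $0.8$:

- The noise part of $X$ is at most $\sigma$ in absolute value, and those of all $A_h,B_h$ are at most $\sigma/N^2$.
- At least $2N/\gamma$ of the first $D_0$ trajectories start at $z$ or its feeders.
- In each half of the pulse, between $50/\gamma$ and $151/\gamma$ trajectories start at $z$ or its feeders.

The first statement is Lemma 2 with $\delta=1/(20L+10)$ and $\Lambda\le17\log N$. The other two follow from Chebyshev's inequality, since such a start has probability $N^{-9}$. We work on this event, and use $e^{-N}\le\sigma/N^2$.

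*Before the pulse.* From time $D_0$ until the pulse, the smooth part of $X$ is at most $e^{-N}$ in absolute value. Thus $X\le2\sigma$, and layer 1 uses the free action.

Suppose that layers $1,\dots,h$ use the free action from time $hD_0$ until the pulse. Then the targets of $A_h$ and $B_h$ vanish. From time $(h+1)D_0$, their smooth parts are at most $e^{-N}$ in absolute value. Hence $A_h-B_h\le4\sigma/N^2$, and layer $h+1$ uses the free action by (4). By induction, all smooth parts are at most $e^{-N}$ in absolute value when the pulse begins.

*During the pulse.* After $\lceil10/\gamma\rceil$ visits to $z$, the smooth part of $X$ exceeds $7\sigma$. This happens in the first half of the pulse. From then on, layer 1 uses the costly action as long as the biased coins last, and so $z$ is visited only from itself and its feeders. The number of visits in the pulse is therefore at most $\lceil10/\gamma\rceil+302/\gamma<V$. The biased coins do not run out, and layer 1 uses the costly action from time $D-W$ through time $D$.

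The satellite averages hardly move. Throughout the pulse,
$$B_h\le\frac{2\sigma}{N^2}+2W\cdot\frac{\gamma}{N^{11}}\cdot3E_h\le\frac{E_h}{N}.$$
Now suppose that layers $1,\dots,h$ use the costly action from some time in the pulse through time $D$. The target of $A_h$ is then $E_h$. After $\lceil N^7/\gamma\rceil$ further iterations, and through time $D$,
$$A_h\ge(1-e^{-N/8})E_h-2\sigma/N^2\ge(1-1/N)E_h.$$
By (4), layer $h+1$ then uses the costly action. Since $L\lceil N^7/\gamma\rceil\le W$, all layers do so at time $D$, and the loss is $E_L$.

*Large steps.* If $\sigma>1/100$, let $\mathbb Q$ force the first $V$ coins of the pulse to be heads. The relative entropy is at most $V\log2=O(\log N)$. After $\lceil10/\gamma\rceil$ visits, $J(z)\ge(1-e^{-5})\alpha/2$, so $\alpha X>0.06>E_1$. The same count of visits shows that the single layer uses the costly action at time $D$. ∎

#### 6.1.2 Proof of Theorem 1

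Suppose first that $\gamma T\ge N^{C_1+16}$. Take $2N^{C_1}$ disjoint copies of the amplifier, sharing the absorbing state. By a Chernoff bound, with probability at least $0.9$, each copy receives at least $D$ of the trajectories with $\lfloor T/2\rfloor\le t<T$.

Condition on the copy in which each trajectory starts. The copies then evolve independently, and by (3), Lemma 3 applies to the last $D$ trajectories of each. Hence $\operatorname{loss}(\mu_T)>\varepsilon$ with probability at least $0.9(1-e^{-2})>0.6$.

Suppose instead that $\gamma T<N^{C_1+16}$. Regularity gives
$$\sum_{t<T}\beta(t)\le T\beta(T-1)(1+\log T)\le s:=(N+1)N^{C_1+16}.$$
Take the state $o$ and one state that can either move to $o$ for free or move to $0$ at cost $1/8$. Add idle states to make $32s$ transient states. Then $\mathbb EJ_T(o)\le1/32$, so $J_T(o)<1/8$ with probability at least $3/4$. On this event the greedy policy moves to $o$, with loss $\alpha/2-1/8>\varepsilon$.

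In both cases the number of states is $N^{O(1)}$. Lemma 1 completes the proof. ∎

### 6.2 Step size $\gamma_t(i)=\beta(n_t(i))$

Under this rule, a rarely visited state takes larger steps, so the satellites above need not be slow. We instead arrange the slow states in chains, along which they share large visit counts. We then raise the estimates of the hubs one at a time. A list of switches inside the MDP directs the trajectories in the required order.

#### 6.2.1 The construction

Let $w=10^4$, $m=12w$ and $\alpha_0=0.99^{1/(m+1)}$. Given $\alpha\in[\alpha_0,1)$, choose an integer $\ell$ with $\alpha^\ell\le10^{-4}$. Choose an integer $R$ so large that
$$U:=wR+m(w+\ell+2)+\ell+2\qquad\text{satisfies}\qquad\ell+2+3U/m\le R/3.\tag{5}$$
This is possible because $3w/m=1/4$. Put $c=1/(7U)$ and $n=CH^2$, where the integer $C$ is chosen below.

Let $M$ be the least integer with $M\ge e^{cH}$ and $\beta(M)\le e^{-cH}$, and put $\gamma=\beta(M)$. The hypotheses on $\beta$ give $e^{-cH}/3\le\gamma\le e^{-cH}$ and $\gamma\ge1/(M+1)$. Define
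$$E_h=1.2^h\,\frac{\gamma}{8000n},\qquad p=\frac1{40nM}.$$
Let $L$ be the last index with $E_L\le1/100$. For large $H$, we have $L\le6cH$ and $E_L>1/120$.

Costs that are not mentioned are again zero.

- A state $o$ has cost $1/2$ and leads to $0$. A state $z$ leads to $o$ with probability $p$ and to $0$ otherwise. We call the transition $z\to o$ a *shock*.
- There are *gates* $y_0,\dots,y_L$. The *closed* action at $y_h$ has cost $E_h$ and leads to $0$. The *open* action at $y_0$ leads to $z$. The open action at $y_{h+1}$ leads to each of $m$ hubs $x_{h,1},\dots,x_{h,m}$ with probability $3/(4m)$, and to $0$ otherwise.
- For each $h<L$ there are $w$ chains $b_{h,m,r}\to\dots\to b_{h,1,r}\to y_h$, indexed by $r$. The top of each chain is the successor of $R$ additional states. *Row* $(h,j)$ consists of the $w$ states $b_{h,j,r}$, and $\bar b_{h,j}$ denotes their average estimate.
- The hub $x_{h,j}$ can move to $y_h$ for free. It can also take a *detour*, at cost $0.8E_h$, to a uniformly random state of row $(h,j)$.

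There is one *switch* for each state in the ordered list
$$z,\ y_0,\ x_{0,1},\dots,x_{0,m},\ y_1,\ \dots,\ y_{L-1},\ x_{L-1,1},\dots,x_{L-1,m}.$$
A switch can *inject* for free or *pass* at a cost. Passing leads through a path of $\ell$ new states to the next switch. The last switch passes to $0$. The table gives these actions, together with a reading and a threshold used in the analysis.

| Switch of | Injecting leads to | Cost of passing | Reading | Threshold |
|---|---|---|---|---|
| $z$ | $z$ | $\alpha E_0$ | $J(z)$ | $E_0$ |
| $y_h$ | $y_h$ | $0.95\alpha E_h$ | $J(y_h)$ | $0.95E_h$ |
| $x_{h,j}$ | $x_{h,j}$ or a uniform state of row $(h,j)$, by a fair coin | $0.85\alpha E_h$ | $J(x_{h,j})+\bar b_{h,j}$ | $1.7E_h$ |

For $h<L$, *stage* $h$ consists of $y_h$, the hubs $x_{h,j}$, the chains ending at $y_h$ with their additional states, and the switches of $y_h$ and of these hubs with the paths leading into them. It has $U$ states. So far there are $LU+4\le H-1$ transient states.

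The rest of the $n$ transient states are *feeders*, which lead to the switch of $z$. A trajectory that does not start at a feeder is a *stray*. The graph is acyclic, its depth is at most $H$, and every path has discounted cost at most $1/2+13E_L<1$.

#### 6.2.2 The first shock

Until the first shock, all estimates other than $J(o)$ are zero, and every decision state takes its free action. Under this policy, write the probability of visiting $i$ as $f(i)/n$. Then $f(y_h)=U+\frac34f(y_{h+1})\le4U$. Thus $1\le f\le4U$ on every stage. Chain states have $f\ge R$, while hubs have $f\le R/3$ by (5).

Let $\tau$ be the time just after the first shock. For large $H$, with probability at least $0.9$:

- $2nM\le\tau\le400nM$;
- the trajectory containing the first shock starts at a feeder;
- $n_\tau(i)$ lies between $\frac23f(i)\tau/n$ and $\frac43f(i)\tau/n$ for every $i$.

For the first statement, $\tau$ is geometric with parameter in $[p/2,p]$. The second fails with probability at most $H/n$. For the third, apply a Chernoff bound to independent trajectories of the all-free policy, with a union bound over all states and all times in $[2nM,400nM]$.

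Condition on such a history, and put $\gamma_i=\beta(n_\tau(i))$. All later step sizes at $i$ are at most $\gamma_i\le\gamma$. Regularity gives
$$\gamma_i\ge\frac{\gamma}{2200U}\ \text{ on every stage},\qquad\gamma_b\le\gamma_x\ \text{ for every chain state }b\text{ and hub }x.\tag{6}$$
All estimates in the stages are still zero, and
$$J_\tau(z)\ge\frac{\gamma}{400n}\cdot\frac\alpha2\ge5E_0.$$

We also need to know how fast an estimate forgets its value at time $\tau$. With $k=n_\tau(i)$, regularity and $(k+1)\beta(k)\ge1$ give $1/\beta(k+j)\le1/\gamma_i+j$. By telescoping, the weight remaining on $J_\tau(i)$ after $d$ further visits is
$$\prod_{j<d}\bigl(1-\beta(k+j)\bigr)\le\frac1{1+d\gamma_i}.\tag{7}$$

#### 6.2.3 Amplification

Put $C_2=220000\,U(m+1)$. Call the next $\lceil(C_2L+3)/\gamma\rceil$ iterations the *run*. A trajectory is a stray with probability at most $H/n$. Choose $C$ so large that the expected number of strays in the run is at most $10^{-5}/\gamma$. For large $H$, with conditional probability at least $0.9$:

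- there are at most $10^{-3}/\gamma$ strays in the run, and none contains a shock;
- at every hub switch and for every $d\ge1/\gamma$, at least $d/3$ of the first $d$ coins tossed for feeder trajectories point to the hub.

The first statement follows from Markov's inequality and $p/\gamma\le1/(20n)$. The second follows from Hoeffding's inequality and a union bound. We work on this event.

As long as there is no further shock, every return and every estimate in stage $h$ is at most $10E_h$. Indeed, the costs paid at hubs and gates total at most $E_h+0.8\sum_{j\le h}E_j\le6E_h$. For switches, backward induction along the list applies, since $E_h+10\alpha^\ell E_{h+1}\le10E_h$. This bound has two consequences.

**(P1)** The absolute changes that strays make to any one estimate in stage $h$ total at most $0.01E_h$. Their total weight in that estimate is at most $10^{-3}$.

**(P2)** A switch in stage $h$ passes only if its reading is at least its threshold. It injects only if its reading is at most its threshold plus $0.01E_h$. The same holds for the switch of $z$, with $h=0$.

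For (P2), note that the estimate at the first state reached by passing lies in $[0,10\alpha^\ell E_{h+1}]$.

**Lemma 4.** *During the run:*

*(a) Every feeder trajectory passes the switch of $z$ and meets only closed gates.*

*(b) Every feeder trajectory that visits a hub takes the detour and raises that hub's estimate.*

*(c) The switch of a gate or hub $i$ injects at most $100/\gamma_i$ feeder trajectories.*

*(d) From the first time a feeder trajectory passes the switch of $x_{h,j}$, we have $J(x_{h,j})\ge1.67E_h$.*

*Proof.* We use induction on time. Assume (a) and (b) for all earlier trajectories of the run. We derive (c) for those trajectories and (d) at the present time, and then prove (a) and (b) for the present trajectory.

Only strays have visited $z$ during the run. So there has been no further shock, and $J(z)\ge0.999\cdot5E_0$. Hence the switch of $z$ passes and $y_0$ is closed. By (a), each feeder trajectory injected in stage $h$ has ended at $y_h$. In particular, a hub has received feeder trajectories only from its own switch. We now fix a stage $h$ and measure values in units of $E_h$.

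*The gate $y=y_h$.* Every feeder return at $y$ has been 1. After at least $30/\gamma_y$ feeder visits, (7) and (P1) give
$$J(y)\ge1-\tfrac1{31}-10^{-3}>0.96,$$
so its switch passes by (P2). This proves (c) for $y$. Once a feeder trajectory has passed this switch, (P1) and (P2) also give
$$J(y)\ge0.94.\tag{8}$$

*The hub $x=x_{h,j}$.* Every feeder return at $x$ has been $0.8+\alpha^{j+1}\ge1.79$. After at least $30/\gamma_x$ feeder visits,
$$J(x)\ge1.79\left(1-\tfrac1{31}-10^{-3}\right)>1.71,$$
so its switch passes. Thus $x$ has had at most $\lceil30/\gamma_x\rceil$ feeder visits. The condition on the coins gives (c) for $x$.

Until a feeder trajectory first passes the switch of $x$, the only feeder trajectories visiting row $(h,j)$ are those injected by this switch. By (6), each raises $\bar b_{h,j}$ by at most $\gamma_x/w$. Up to and including that first passage, therefore,
$$\bar b_{h,j}\le100/w+0.01=0.02.$$
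At the first passage, (P2) gives $J(x)\ge1.68$. Afterward only strays lower $J(x)$, which proves (d). At any later injection, (P2) gives $\bar b_{h,j}\le1.71-1.67$. So in all cases,
$$\bar b_{h,j}\le0.04\quad\text{whenever the switch of }x\text{ injects}.\tag{9}$$

*The present trajectory.* Suppose that it starts at a feeder and is injected in stage $h$. If $h\ge1$, it has passed every switch of stage $h-1$. By (d), the estimated cost of the open action at $y_h$ is at least
$$\alpha\cdot\tfrac34\cdot1.67E_{h-1}>1.2E_{h-1}=E_h.\tag{10}$$
So $y_h$ is closed, which proves (a).

If the trajectory visits $x_{h,j}$, then (8) and (9) apply. The detour is greedy because $0.8+0.04\alpha<0.94\alpha$. Its return is at least $1.79$, while $J(x_{h,j})\le1.71$ by (P2). This proves (b). ∎

We can now finish the proof of Theorem 2. By Lemma 4(c) and (6), at most $C_2L/\gamma$ feeder trajectories are injected during the run. Hence one of the first $(C_2L+1)/\gamma$ trajectories of the run starts at a feeder and passes every switch.

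By Lemma 4(d) and the calculation in (10), $y_L$ is closed from then until the end of the run. This period has at least $1/\gamma\ge e^{cH}$ iterations and begins no earlier than $\tau>e^{cH}$. Since $J^*(y_L)\le p$, the loss during it is at least $E_L-p>1/200$. The events used have probability at least $0.81$, so Lemma 1 applies. ∎

## 7 Extensions

We now show that Theorem 1 is tight and that the exponential cost is due to trajectory updates. Fix $\varepsilon,\delta\in(0,1/2)$, let $H\le n$, and set
$$K=\max\{1,2\alpha\}^H,\qquad\kappa=\lceil10nH\log(6H^2K/\varepsilon)\rceil,\qquad\beta(k)=\frac{\kappa}{k+\kappa}.\tag{11}$$
This $\beta$ satisfies the step size conditions of [1] and of Theorems 1 and 2. Below, $\Pi$ denotes a fixed polynomial in $n$ and $\log(1/(\varepsilon\delta))$.

### 7.1 A Matching Upper Bound

**Theorem 3.** *On any MDP in $\mathcal M(n,H)$, use (11) with either step size rule. With probability at least $1-\delta$, $\operatorname{loss}(\mu_t)\le\varepsilon$ for all $t\ge\Pi K^2/\varepsilon^2$.*

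*Proof.* Consider a window $[T,4T]$ with $T\ge\Pi$, and put $\gamma=\beta(4T)$. We may assume $T\ge\kappa$, so $\kappa/(5T)\le\gamma\le\kappa/T$. We allow failure probability $\delta/T$ for this window, and take $\Lambda$ to be a sufficiently large constant multiple of $\log(T/\delta)$.

By a Chernoff bound, $n_T(i)\ge T/(2n)$ for all $i$. Under either rule, the step sizes in the window then lie in $[\gamma,8n\gamma]$, and $a_t(i)\ge a:=\gamma/n$. By Lemma 2, the noise parts of (2), started at time $T$, are at most
$$\nu=96\sqrt{n^3\gamma\Lambda}$$
in absolute value. Put $D=\lfloor T/H\rfloor$ and $\eta=2\nu+e^{-aD}$. By (11), $e^{-aD}\le\varepsilon/(6H^2K)$.

If $J^{\mu_s}(i)-J^*(i)\le e$ during the $D$ iterations before $t$, all within the window, then (2) gives
$$-\eta\le J_t(i)-J^*(i)\le e+\eta.\tag{12}$$

The *height* of a state is the largest number of transient states on a path starting there. We claim that, for $T+(h-1)D\le t\le4T$, the loss at states of height at most $h$ is at most $e_h$, where
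$$e_1=0,\qquad e_{h+1}=2\alpha(e_h+\eta).$$
At height 1, greedy actions are optimal. For the inductive step we use the usual bound for greedy policies [12]. By (12), a greedy action at height $h+1$, followed by optimal play, loses at most $\alpha(e_h+2\eta)$. Following $\mu_t$ afterward loses at most a further $\alpha e_h$. This proves the claim.

Thus $\operatorname{loss}(\mu_t)\le HK\eta$ on $[2T,4T]$. This is at most $\varepsilon$ once $\nu\le\varepsilon/(4HK)$, which holds for $T\ge\Pi K^2/\varepsilon^2$. Take a union bound over dyadic values of $T$, and enlarge $\Pi$ by a constant factor. ∎

### 7.2 Updating Only the Initial State

Suppose now that (1) is applied only at the first state of each trajectory. The following proof is a quantitative form of the Bellman residual argument of Tsitsiklis [2].

**Theorem 4.** *On any MDP in $\mathcal M(n,H)$, use initial-state updates and (11) with either step size rule. With probability at least $1-\delta$, $\operatorname{loss}(\mu_t)\le\varepsilon$ for all $t\ge\Pi/\varepsilon^2$.*

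*Proof.* Keep the notation of the previous proof. Equations (2) and (12) still hold, now with $q_t(i)=1/|S|$.

For the deterministic rule, put $\bar a_t=\beta(t)/|S|$. For the count rule, put $\bar a_t=\beta(t/|S|)/|S|$, extending (11) to real arguments. In the latter case, Hoeffding's inequality gives $\bigl|n_t(i)-t/|S|\bigr|\le\sqrt{t\Lambda}$ throughout the window, within the allowed failure probability. In both cases, $\bar a_t\in[a,1]$ and
$$|a_t(i)/\bar a_t-1|\le2n\sqrt{\Lambda/T}\le\nu.$$
Therefore
$$J_{t+1}=J_t+\bar a_t(J^{\mu_t}-J_t)+\bar a_t\zeta_t+\xi_t,\qquad\|\zeta_t\|_\infty\le\nu.$$

Let $\Delta_t=\mathcal TJ_t-J_t=(I-\alpha P_{\mu_t})(J^{\mu_t}-J_t)$. Since $\mathcal TJ_{t+1}\le\mathcal T_{\mu_t}J_{t+1}$,
$$\Delta_{t+1}\le(1-\bar a_t)\Delta_t+(\alpha P_{\mu_t}-I)(\bar a_t\zeta_t+\xi_t).$$
We have $\Delta_T\le2$. Applying Lemma 2 to each coordinate of $(\alpha P_{\mu_t}-I)\xi_t$ gives $\Delta_t\le2e^{-aD}+4\nu=2\eta$ for $T+D\le t\le4T$. Hence
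$$J^{\mu_t}-J_t=\sum_{k<H}(\alpha P_{\mu_t})^k\Delta_t\le2H\eta,$$
and so
$$J^{\mu_t}=\mathcal TJ_t+\alpha P_{\mu_t}(J^{\mu_t}-J_t)\le\mathcal TJ_t+2H\eta.$$

Together with (12), this lets us run the induction on height with $e_{h+1}=e_h+(2H+1)\eta$. The loss on $[2T,4T]$ is then at most $3H^2\eta$, which is at most $\varepsilon$ for $T\ge\Pi/\varepsilon^2$. Conclude as before. ∎

## 8 Conclusions

Acyclicity makes OPI with trajectory updates converge, but sampling errors can still grow by a factor of almost $2\alpha$ per layer. For regular deterministic step sizes and $\alpha>1/2$, the best possible guarantee is $(2\alpha)^{2H}/\varepsilon^2$ iterations up to polynomial factors, which is $4^H/\varepsilon^2$ for stochastic shortest path problems. Step sizes based on visit counts can also be exponentially slow. With the same step sizes (11), initial-state updates need only polynomially many iterations.

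For the count rule, our lower bound requires $\alpha$ close to but below 1 and does not identify the base of the exponential. Whether $(2\alpha)^{2H}$ is also the correct rate for that rule remains open, as does the behavior of step sizes that are not regular.
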